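\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\Nb}{\overline{N}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Calibrating the $\ell_1$ penalty under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For dependent observations, the penalty level required by the LASSO and its relatives is a function of the dependence, which is unknown. We give a data-driven level for $\ell_1$-penalized quadratic criteria. It is computed from the gradients on $K$ blocks of the sample and from the model sizes along the regularization path. Assume a two-sided restricted eigenvalue condition and block Hessians close to one another. Then, in any dimension and up to a constant factor, this level satisfies the sparsity inequality of an oracle that knows the size of the block scores. The probability of failure is governed by one coefficient. This coefficient is small for large $K$ if no coordinate of a block score is overwhelmingly of one sign, and the observations either have a small $\alpha$- or $\eta$-dependence coefficient at lag $n/K$ or are functions of a Gaussian process with fractional spectrum. No rate of convergence is assumed or estimated. We also show that the usual route, through an upper estimate of the score, must lose a factor $\log^2 s$ at sparsity $s$.
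\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62J07; secondary 62M10, 62G07.\\
\textbf{Keywords:} LASSO, calibration, sparsity, weak dependence, long range dependence, regression estimation, density estimation.

\tableofcontents

\section{Introduction}

\subsection{Choosing the penalty in high dimensional problems}

When the number $p$ of parameters exceeds the number $n$ of observations, estimation usually relies on sparsity: only $s\ll p$ coordinates of the target $\tb$ are non-zero. The standard tool is $\ell_1$ penalization, which gives the LASSO \cite{Tib} in regression and SPADES \cite{BTWB} in density estimation. Call \emph{score} the gradient of the empirical criterion at $\tb$. If the penalty level $\lambda$ is at least twice the sup-norm of the score, and a restricted eigenvalue condition holds, the excess risk is at most of order $s\lambda^2$, see \cite{BRT}.

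For dependent observations, even the order of magnitude of the score is unknown. Alquier and Doukhan \cite{AD} assume that each of its coordinates exceeds $n^{\nu-1/2}t$ in absolute value with probability at most $\psi(t)$. They take
\begin{equation}\label{eq:AD}
\lambda\asymp n^{\nu-1/2}\psi^{-1}(\varepsilon/p).
\end{equation}
In their examples $\nu=0$ under weak dependence and $\nu>0$ under long memory, while $\psi$ may be Gaussian, exponential or polynomial. They end by asking how $\lambda$ can be chosen from the data when the dependence is unknown. Later risk bounds for time series, such as \cite{BM,Kaul,WLT}, also prescribe levels that involve the dependence.

There are partial answers. Chernozhukov, H\"ardle, Huang and Wang \cite{CHHW} use a block multiplier bootstrap. Kock, Pedersen and S{\o}rensen \cite{KPS} combine a Gaussian quantile with estimated loadings in vector autoregressions. Both methods rest on a Gaussian approximation of the score at the scale $n^{-1/2}$. For model selection under long memory, Caron Parte, Dedecker and Michel \cite{CDM} obtain penalties whose shape involves the memory exponent. The scheme of Chichignoud, Lederer and Wainwright \cite{CLW} needs no model for the noise, but it controls the sup-norm error and not the risk.

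We give one rule for all quadratic criteria. Suppose that the Hessian satisfies a two-sided restricted eigenvalue condition and varies little between blocks of the sample. The rule then recovers the guarantee attached to \eqref{eq:AD}, with $n$ replaced by the block length, whatever $\nu$, $\psi$ and $p$ are. It requires a sign condition on the scores, and a bound on the dependence at the single lag equal to the block length. This allows for strong mixing, for non-mixing $\eta$-dependent sequences with Lipschitz scores, and for nonlinear functions of long memory Gaussian processes. To our knowledge no earlier calibration covers this range.

Bootstrap and plug-in methods try to bound the score from above. We prove that, under our assumptions, \emph{every} level that does so loses a factor $\log^2s$. Our level is therefore allowed to fall below the score. What makes this safe is a new inequality, free of the dimension: the ordered coordinates of the score have no large gap above the level at which the blocks disagree.

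\subsection{General setting and data-driven penalty}

We observe $Z_1,\ldots,Z_n$, not necessarily stationary. The loss $Q(z,\theta)$ is a convex quadratic function of $\theta\in\R^p$. In regression, $Q((x,y),\theta)=\frac12(y-x'\theta)^2$. In density estimation, $Q(z,\theta)=\frac12\int f_\theta^2-f_\theta(z)$, where $f_\theta=\sum_j\theta_j\varphi_j$.

Let $n=Km$ with $K$ even, and cut $\{1,\ldots,n\}$ into consecutive blocks $I_1,\ldots,I_K$ of length $m$. Put
$$
\hat R_k(\theta)=\frac1m\sum_{i\in I_k}Q(Z_i,\theta),\qquad \hat R=\frac1K\sum_{k=1}^K\hat R_k .
$$
We assume that $\hat R$ is bounded below. Let $\hth_\lambda$ be a minimizer of $\hat R(\theta)+\lambda\|\theta\|_1$, and let $N(\lambda)$ be its number of non-zero coordinates. The disagreement between the blocks is measured by
$$
D(\theta)=\max_{k\le K}\|\nabla\hat R_k(\theta)-\nabla\hat R(\theta)\|_\infty .
$$

\begin{dfn}\label{def:rule}
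Let $C_0=4\cdot10^4$, and take a floor $\tau>0$ and a cap $\Nb\in(0,\infty]$. A point $\lambda$ of the grid $\{2^l:l\in\mathbb Z\}$ is \emph{admissible} if every grid point $\lambda'\ge\lambda$ satisfies
$$
N(\lambda')\le\Nb\qquad\text{and}\qquad\lambda'\ge C_0\big(D(\hth_{\lambda'})+\tau\big).
$$
We define $\hl$ as the smallest admissible $\lambda$ such that $N(\lambda)\le 8N(2\lambda)$.
\end{dfn}

All large grid points qualify, because $N$ vanishes there, and admissible points are at least $C_0\tau$. So $\hl$ exists, and it is found in one pass along the regularization path. One may think of $\tau=m^{-1/2}$. The cap is infinite for a well conditioned dictionary, and in regression it will be computed from the design.

Several ingredients are familiar. A fixed number of blocks is used for inference in \cite{IM,KBW}. The noise level is evaluated along the path in \cite{LV}. Jumps of the model size are the basis of the method of Birg\'e and Massart \cite{BiM}.

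\subsection{Overview of the paper}

Section \ref{sec:main} states the sparsity inequality for $\hl$, the inequality on gaps, and the lower bound. Section \ref{sec:models} checks the probabilistic assumption under weak and long range dependence. Sections \ref{sec:reg} and \ref{sec:dens} treat regression and density estimation. The results of Sections \ref{sec:main} and \ref{sec:models} are proved in Section \ref{sec:proofs}. The letter $C$ denotes numerical constants.

\section{Main result}\label{sec:main}

\subsection{Assumptions and result}

Fix $\tb$ with at most $s$ non-zero coordinates, $s\ge1$. The block scores, the score and the oracle level are
$$
\xi^{(k)}=\nabla\hat R_k(\tb),\qquad \xi=\frac1K\sum_k\xi^{(k)},\qquad \lambda_*=\max_k\|\xi^{(k)}\|_\infty .
$$
Let $\M_k$ and $\M$ be the Hessians of $\hat R_k$ and $\hat R$. They may be random. Write $\|v\|_{\M}^2=v'\M v$. Let $|\cdot|_{\max}$ be the largest absolute entry of a matrix, and put $H=\max_k|\M_k-\M|_{\max}$.

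\medskip
\noindent\textbf{Assumption} $\mathbf A(\kappa,\chi)$, with $\kappa>0$ and $\chi\ge1$. \emph{With $B=\lceil1600\chi\rceil$ and $0\cdot\infty=0$,}
\begin{itemize}
\item[(A1)] \emph{$\kappa\|v\|_2^2\le\|v\|_{\M}^2\le\chi\kappa\|v\|_2^2$ whenever $\|v\|_1^2\le2B^2\Nb\|v\|_2^2$;}
\item[(A2)] $6C_0H\Nb\le\kappa$;
\item[(A3)] $65\chi s\le\Nb$.
\end{itemize}
Condition (A1) combines a restricted eigenvalue condition \cite{BRT} with the sparse Riesz condition \cite{ZH}. Condition (A2) is void in density estimation, where $H=0$.

The dependence enters through one number. Let $\mathcal E$ consist of the $p$ coordinate vectors of $\R^p$ and their opposites.

\begin{dfn}
A \emph{selector} is a family $(F_e)_{e\in\mathcal E}$ of closed subsets of $\R^p$, at mutual sup-norm distance at least $2\tau$, with $F_e\subset\{x:e'x\ge2\tau\}$. The \emph{agreement coefficient} is
$$
\pi=\sup\ \P\big(\exists e\in\mathcal E:\ \xi^{(1)},\ldots,\xi^{(K)}\in F_e\big),
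$$
where the supremum is over all selectors.
\end{dfn}

A selector reads one block score and may name one of its coordinates, together with its sign. So $\pi$ is small when no such procedure is likely to get the same answer from all the blocks. The bounds on $\pi$ in Section \ref{sec:models} do not involve $p$.

\begin{thm}\label{thm:main}
Fix $\tau>0$ and $\chi\ge1$, and let $B=\lceil1600\chi\rceil$. There is an event of probability at least $1-2B\pi$ on which the following holds. For all $\kappa$ and $\Nb$ such that $\mathbf A(\kappa,\chi)$ is satisfied,
$$
\kappa\|\hth_{\hl}-\tb\|_2^2\le\|\hth_{\hl}-\tb\|_{\M}^2\le\frac{C\chi}{\kappa}\,s\,(\lambda_*+\tau)^2,
\qquad
\|\hth_{\hl}-\tb\|_1\le\frac{C\chi}{\kappa}\,s\,(\lambda_*+\tau),
$$
and $N(\hl)\le772\chi s$.
\end{thm}

The event does not depend on $\Nb$, so the cap may be chosen from the data.

Suppose that the tail condition of \cite{AD} holds on each block: $\P(|\xi^{(k)}_j|\ge m^{\nu-1/2}t)\le\psi(t)$, with $\psi$ continuous and decreasing. After removing a further event of probability $\varepsilon$, the first bound becomes
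$$
\|\hth_{\hl}-\tb\|_{\M}^2\le\frac{C\chi}{\kappa}\,s\left\{\Big(\frac Kn\Big)^{1-2\nu}\Big[\psi^{-1}\Big(\frac{\varepsilon}{Kp}\Big)\Big]^2+\tau^2\right\}.
$$
For fixed $K$ and small $\tau$ this has the form of \cite[Theorem 2.1]{AD}, but neither $\nu$ nor $\psi$ is used to compute the estimator.

\subsection{Why the score is not estimated}

The next result describes what the disagreement between blocks says about the score. Part (ii) is the key to Theorem \ref{thm:main}. Write $D=D(\tb)=\max_k\|\xi^{(k)}-\xi\|_\infty$.

\begin{thm}\label{thm:gap}
\begin{itemize}
\item[(i)] For every integer $h\ge1$, $\ \P\big(\|\xi\|_\infty>8h(D+2\tau)\big)\le p^{1/h}\pi$.
\item[(ii)] Let $B\ge2$ be an integer. Let $u_i$ be the $B^i$-th largest of $|\xi_1|,\ldots,|\xi_p|$, with $u_i=0$ if $B^i>p$. With probability at least $1-2B\pi$,
\begin{equation}\label{eq:gap}
u_i\le\max\Big\{\frac{u_{i+1}}{0.9},\ 10^4(D+\tau)\Big\}\qquad\text{for all }i\ge0 .
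\end{equation}
\end{itemize}
\end{thm}

When $H=0$, the quantity $D$ is observed. Part (i) with $h$ of order $\log p$ then gives a level that dominates the score, at the cost of a factor $\log^2p$ in the risk bound. This cost is real when $s$ is a power of $p$.

To see this, consider the estimation of a mean: $Q(z,\theta)=\frac12\|z-\theta\|_2^2$ and $\tb=\E Z_1$. Let $\rho(r)$ be the supremum over $t$ of the maximal correlation between $\sigma(Z_i,i\le t)$ and $\sigma(Z_i,i\ge t+r)$. Let $\mathcal P(a,s)$ be the set of laws such that the $Z_i$ are identically distributed, $\|\tb\|_0\le s$, the array $(Z_i-\tb)_{i\le n}$ is symmetric, and $\rho(m)\le a$.

\begin{thm}\label{thm:lower}
For every even $K$ and $a\in(0,1)$ there are $c_1>0$ and $s_0$ such that the following holds for all $m\ge1$ and $s_0\le s\le p$. Let $\tilde\lambda$ be any statistic with $\P(\tilde\lambda\ge\|\xi\|_\infty)\ge3/4$ for every law in $\mathcal P(a,s)$. Then there is a law in $\mathcal P(a,s)$, with independent blocks and $\lambda_*\le1$, under which
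$$
\P\big(\|\hth_{\tilde\lambda}-\tb\|_2^2\ge c_1\,s\log^2s\big)\ge1/2 .
$$
\end{thm}

By contrast, Theorem \ref{thm:main} with $\Nb=\infty$ and Proposition \ref{prop:weak} below give $\|\hth_{\hl}-\tb\|_2^2\le Cs(\lambda_*+\tau)^2$ on all of $\mathcal P(a,s)$, with probability at least $1-3200(2^{1-K/2}+2Ka)$.

\subsection{Remarks on the assumptions}

A tail condition alone does not allow calibration. In the mean model, let all the $Z_i$ equal a fixed $u\in\{-1,1\}^p$. Then $\lambda_*=0$, and a bound like that of Theorem \ref{thm:main} forces $\|\hth-u\|_2^2\le Cp\tau^2$. Now let all the $Z_i$ equal one random vector, uniform on $\{-1,1\}^p$. The data look the same, but $\tb=0$ and $\lambda_*=1$, which forces $\|\hth\|_2^2\le C(1+\tau)^2$. For small $\tau$ and large $p$, no estimator meets both demands with probability $3/4$.

Independence alone is not enough either, for the reason found by Bahadur and Savage \cite{BS}. Let the $Z_i$ be iid, equal to $u$ with probability $1-1/(10n)$ and to $-(10n-1)u$ otherwise. Then $\tb=0$, yet with probability at least $0.9$ all the observations equal $u$, and the same contradiction follows. Some control of the dependence and some control of the signs are thus both needed.

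\section{Models with a small agreement coefficient}\label{sec:models}

\subsection{Balanced scores}

We say that the scores are \emph{$c$-balanced} if
$$
\P(e'\xi^{(k)}\le\tau)\ge c\qquad\text{for all }e\in\mathcal E\text{ and }k\le K .
$$
This condition concerns one coordinate at a time, and is analogous to the bound on the median bias in \cite{KBW}. Symmetric scores are $\frac12$-balanced, without any moment assumption. For other scores we apply the following criterion to $W=e'\xi^{(k)}$.

\begin{prop}\label{prop:bal}
If $\E W=0$ and $\|W\|_{L^2}\le A(\|W\|_{L^1}+\tau)$, then $\P(W\le\tau)\ge(3A+3)^{-2}$. The norm inequality holds with $A=A_0^2$ if $\|W\|_{L^4}\le A_0\|W\|_{L^2}<\infty$. It holds with $A=3^q$ if $W$ is a polynomial of degree at most $q$ in jointly Gaussian variables.
\end{prop}

\subsection{Weak dependence}

Let $\alpha(r)$ be the strong mixing coefficient of $(Z_i)$ at lag $r$. Recall that $\alpha(r)\le\rho(r)$, and that two variables bounded by $1$ and separated by lag $r$ have covariance at most $4\alpha(r)$.

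When the $Z_i$ take values in a metric space, they are \emph{$\eta$-dependent} \cite{DL,book} if, for a nonincreasing sequence $\eta$,
$$
\big|\cov\big(g_1(Z_{i_1},\ldots,Z_{i_u}),g_2(Z_{j_1},\ldots,Z_{j_v})\big)\big|\le(uL_1+vL_2)\,\eta(r).
$$
Here $i_1\le\cdots\le i_u$ and $i_u+r\le j_1\le\cdots\le j_v$. The functions $g_1,g_2$ are bounded by $1$ and have Lipschitz constants $L_1,L_2$ for the sum of the distances.

\begin{prop}\label{prop:weak}
If the scores are $c$-balanced, then
$$
\pi\le(1-c)^{K/2-1}+2K\alpha(m).
$$
If moreover $(Z_i)$ is $\eta$-dependent and every coordinate of $z\mapsto\nabla Q(z,\tb)$ is $L$-Lipschitz, then
$$
\pi\le(1-c)^{K/2-1}+K^2L\,\eta(m)/\tau .
$$
\end{prop}

So a number of blocks of order $c^{-1}\log(2\chi/\varepsilon)$ gives confidence $1-\varepsilon$, once the coefficient at lag $m$ is small enough. The rate of decay of the coefficients plays no role in this bound.

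\subsection{Long range dependence}

Under long memory, distant parts of the sample need not be nearly independent. It is enough that they are not perfectly correlated.

\begin{prop}\label{prop:long}
If the scores are $c$-balanced and $\rho(m)\le\rho<1$, then
$$
\pi\le c^{-2}(4/K)^{\gamma},\qquad\gamma=\log_2\frac{2}{1+\rho}.
$$
\end{prop}

Let $G=(G_i)_{i\in\mathbb Z}$ be a centered stationary Gaussian process of any finite dimension. For $b\ge1$ and $0\le d<\frac12$, we say that $G$ is \emph{$(b,d)$-fractional} if it has a spectral density matrix $\Phi$ with
$$
b^{-1}\Phi_0\preceq\Phi\preceq b\,\Phi_0,\qquad\Phi_0(\omega)=\mathrm{diag}\big(|2\sin(\omega/2)|^{-2d_l}\big)_l,\qquad|d_l|\le d .
$$
Different coordinates may have different memory parameters $d_l$. The following fact is classical in nature, see \cite{HS}.

\begin{prop}\label{prop:gauss}
Let $G$ be $(b,d)$-fractional and let each $Z_i$ be a measurable function of $(G_{i-m+1},\ldots,G_i)$. Then $\rho(m)\le\rho$, for some $\rho<1$ that depends only on $b$ and $d$.
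\end{prop}

The number of blocks needed now depends on $b$ and $d$, but not on $n$ or $p$. If nothing is known about $c$, $b$ or $d$, one can let $K$ tend to infinity arbitrarily slowly.

\section{Application to regression estimation}\label{sec:reg}

Here $Z_i=(X_i,Y_i)$ and
$$
\M_k=\frac1m\sum_{i\in I_k}X_iX_i',\qquad\xi^{(k)}=-\frac1m\sum_{i\in I_k}X_i(Y_i-X_i'\tb).
$$
The design may be fixed or random, and it may contain past values of $Y$.

Fix $0<\kappa_0\le\kappa_1$, to be thought of as bounds on the eigenvalues of the covariance matrix of the regressors. A semidefinite program gives
$$
\hat\delta=\min\Big\{\max_k|\M_k-\Sigma|_{\max}:\ \kappa_0I\preceq\Sigma\preceq\kappa_1I\Big\}.
$$
Put $\kappa=\kappa_0/2$, $\chi=4\kappa_1/\kappa_0$ and $B=\lceil1600\chi\rceil$. We use Definition \ref{def:rule} with any $\tau>0$ and with $\Nb=\kappa/(2B^2\hat\delta)$.

\begin{cor}\label{cor:reg}
Let $\varepsilon\in(0,1)$, and assume one of the following.
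\begin{itemize}
\item[(a)] The scores are $c$-balanced, $K\ge2+2c^{-1}\log(4B/\varepsilon)$, and $\alpha(m)\le\varepsilon/(8BK)$.
\item[(b)] The coordinates of $Z_i$ are polynomials of degree at most $q$ in $(G_{i-m+1},\ldots,G_i)$, where $G$ is $(b,d)$-fractional. Moreover $\E[X_i(Y_i-X_i'\tb)]=0$ for all $i$, and $K\ge K_0(b,d,q,\chi,\varepsilon)$.
\end{itemize}
There are $c_2,C_2>0$, depending only on $\kappa_0$ and $\kappa_1$, such that
$$
\P\Big(\|\hth_{\hl}-\tb\|_2^2\le C_2\,s\,(\lambda_*+\tau)^2\Big)\ge1-\varepsilon-\P(s\hat\delta>c_2).
$$
\end{cor}

\begin{proof}
Let $\Sigma$ attain the minimum. If $\|v\|_1^2\le2B^2\Nb\|v\|_2^2$, then $|v'(\M-\Sigma)v|\le\hat\delta\|v\|_1^2\le\kappa\|v\|_2^2$, which gives (A1). Since $H\le2\hat\delta$ and $B^2\ge6C_0$, (A2) holds. Condition (A3) reads $s\hat\delta\le c_2$, with $c_2=\kappa/(130\chi B^2)$.

It remains to see that $2B\pi\le\varepsilon$. In case (a) this is Proposition \ref{prop:weak}. In case (b) the scores are centered Gaussian polynomials of degree at most $2q$, so Propositions \ref{prop:bal}, \ref{prop:long} and \ref{prop:gauss} apply.
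\end{proof}

\begin{rmk}
Case (b) allows a fixed design with Gaussian or Hermite long memory noise, as in \cite[Section 3.2]{AD}. It also allows the best linear prediction of one Gaussian series from the lags of many, with no martingale structure in the errors. If $\Sigma=\E X_iX_i'$ has its spectrum in $[\kappa_0,\kappa_1]$, then $\hat\delta\le\max_k|\M_k-\Sigma|_{\max}$. The requirement $s\hat\delta\le c_2$ is then the one commonly used to transfer restricted eigenvalues from $\Sigma$ to the sample. For a fixed design it is a real restriction, which is not made in \cite{AD}.
\end{rmk}

\section{Application to density estimation}\label{sec:dens}

Let the $Z_i$ have a common density $f\in L^2$, and let $\tb$ minimize $\int(f_\theta-f)^2$. We normalize the dictionary so that $|\varphi_j|\le\frac12$, and we take $\tau=m^{-1/2}$. Each $\M_k$ is the Gram matrix of the dictionary, so $\mathbf A(\kappa,\chi)$ is a deterministic condition. Moreover
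$$
\xi^{(k)}_j=\E\varphi_j(Z_1)-\frac1m\sum_{i\in I_k}\varphi_j(Z_i).
$$

\begin{cor}\label{cor:dens}
Let $\varepsilon\in(0,1)$. Assume $\mathbf A(\kappa,\chi)$ and one of the following.
\begin{itemize}
\item[(a)] The $\varphi_j$ are $L$-Lipschitz, $(Z_i)$ is $\eta$-dependent with $\sum_{r=1}^mr^2\min\{1,L\eta(r)\}\le m$, and $K\ge C\log(2\chi/\varepsilon)$, $m^{3/2}\ge C\chi K^2/\varepsilon$.
\item[(b)] $Z_i=F(G_i)$, where $F$ is measurable and $G$ is real, of variance one and $(b,d)$-fractional, and $K\ge K_0(b,d,\chi,\varepsilon)$.
\end{itemize}
Then, with probability at least $1-\varepsilon$,
$$
\int(f_{\hth_{\hl}}-f_{\tb})^2\le\frac{C\chi}{\kappa}\,s\Big(\lambda_*^2+\frac Kn\Big).
$$
In case (a), suppose also that $L\ge2$ and $\eta(r)\le a\exp(-r^{1/\mu}/a)$ with $a\ge1$, $\mu>0$, and that $(\log L)^\mu\log^{2\mu+3}(2Kp/\varepsilon)\le m$. Then, with probability at least $1-2\varepsilon$,
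\begin{equation}\label{eq:dens}
\int(f_{\hth_{\hl}}-f_{\tb})^2\le C(a,\mu)\,\frac{\chi K}{\kappa}\,\frac{s\,(\log L)^\mu\log(2Kp/\varepsilon)}{n}.
\end{equation}
\end{cor}

\begin{rmk}
The bound of \cite[Corollary 5.2]{AD} is linear in $L$, and Remark 5.1 there points out the resulting loss for the Fourier basis. In \eqref{eq:dens} this loss is logarithmic, and the estimator uses neither $L$ nor $\eta$. Case (b) needs no smoothness of the dictionary and no knowledge of its Hermite ranks.
\end{rmk}

\begin{proof}
Fix $j$ and $k$. Let $V_i=\varphi_j(Z_i)-\E\varphi_j(Z_i)$, so that $|V_i|\le1$, and let $W=\pm m^{-1}\sum_{i\in I_k}V_i$.

(a) Take four ordered indices whose largest consecutive gap is $r\ge1$. Their joint cumulant is the fourth mixed moment minus three products of covariances. Splitting at the largest gap bounds it by $10\min\{1,L\eta(r)\}$ in absolute value. A block contains at most $3m(r+1)^2$ such quadruples, and $m$ quadruples with $r=0$. Hence $\E W^4\le3(\E W^2)^2+C\tau^4$. So either $\|W\|_{L^2}\le\tau$ or $\|W\|_{L^4}\le C\|W\|_{L^2}$. By Proposition \ref{prop:bal}, the scores are $c$-balanced with a numerical $c$. Since $\eta$ is nonincreasing, the hypothesis also gives $L\eta(m)\le3m^{-2}$. Proposition \ref{prop:weak} then yields $2B\pi\le\varepsilon$, and Theorem \ref{thm:main} applies.

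(b) Choose an integer $q\ge1$ with $q+1>1/(1-2d)$. The spectral density belongs to $L^{(q+1)/q}$, so the Hausdorff--Young inequality gives $\sum_{t\in\mathbb Z}|\cov(G_0,G_t)|^{q+1}\le A_1^2$, with $A_1=A_1(b,d)$. Write $W=W_1+W_2$, where $W_1$ collects the Hermite components of order at most $q$. By Mehler's formula, $\|W_2\|_{L^2}\le A_1\tau$. Therefore
$$
\|W\|_{L^2}\le3^q\|W_1\|_{L^1}+A_1\tau\le3^q(\|W\|_{L^1}+A_1\tau)+A_1\tau .
$$
Propositions \ref{prop:bal}, \ref{prop:long} and \ref{prop:gauss} give $2B\pi\le\varepsilon$ for $K\ge K_0$.

For \eqref{eq:dens} we use the inequality of Doukhan and Neumann \cite{DN} in the following form. Suppose that a product of $u$ of the $V_i$ and a product of $v$ of them, separated by lag $r$, have covariance at most $(u+v)g(r)$ in absolute value. Suppose that $g$ is nonincreasing, with $\sum_{r\ge0}(r+1)^lg(r)\le r_0^{l+1}(l!)^\mu$ for all $l\ge0$. Then
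$$
\P(m|W|\ge t)\le2\exp\left(-\frac{c(\mu)\,t^2}{mr_0+r_0^{1/(\mu+2)}t^{(2\mu+3)/(\mu+2)}}\right).
$$
Put $\ell=1+\log(aL)$. Since $\min\{1,y\}\le y^{1/\ell}$, we may take $g(r)=3\exp(-r^{1/\mu}/(a\ell))$, and then $r_0=C(a,\mu)(\log L)^\mu$. Let $x=\log(2Kp/\varepsilon)$ and $t=C'(a,\mu)\sqrt{mr_0x}$. Because $(\log L)^\mu x^{2\mu+3}\le m$, the probability above is at most $2\exp(-x)$ for $C'$ large enough. A union bound over $j$ and $k$ gives $\lambda_*\le t/m$ with probability at least $1-\varepsilon$.
\end{proof}

\section{Conclusion}

Under Assumption $\mathbf A(\kappa,\chi)$ and for balanced scores, the $\ell_1$ penalty can be calibrated without knowing the rate at which empirical means converge. The price is a constant factor and the passage from $n$ to $n/K$. Methods that first bound the score pay a logarithmic price as well.

The result is a theoretical one. Its numerical constants, starting with $C_0$, are far too large for practical use, and we have not tried to reduce them. Fixed designs whose blocks have very different Gram matrices are not covered. It would also be of interest to know whether \eqref{eq:gap} has an analogue for singular values, which would serve nuclear norm penalties.

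\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gap}}

We build randomized selectors from two known devices. A random ordering makes overlapping sets name the same element \cite{Broder}. A random threshold makes nearby inputs lead to the same decision \cite{ILPS}.

Put $\delta=D+2\tau$, and let $\mathcal B$ be the closed sup-norm ball with center $\xi$ and radius $\delta$.

\begin{lem}\label{lem:sel}
Let $w$ be an auxiliary random variable, independent of the data. For each value of $w$, let $J_w:\R^p\setminus\{0\}\to\mathcal E$ satisfy $J_w(x)'x>0$. Any event on which $0\notin\mathcal B$ and $J_w$ is constant on $\mathcal B$ has probability at most $\pi$.
\end{lem}

\begin{proof}
Fix $w$. Consider the points $x$ such that $J_w$ is defined and equal to $e$ on the closed ball of radius $2\tau$ around $x$, and let $F_e$ be the closure of this set. Such a point satisfies $e'(x-2\tau e)>0$. Two such points with different labels are more than $2\tau$ apart. So $(F_e)$ is a selector. The ball of radius $2\tau$ around each $\xi^{(k)}$ lies in $\mathcal B$. On the event considered, all the $\xi^{(k)}$ thus belong to the same $F_e$. We conclude by integrating over $w$.
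\end{proof}

In both parts below, $w$ contains a uniform random ordering of $\{1,\ldots,p\}$ and an independent threshold $\vartheta$. Using $\vartheta$, we attach to each $x\ne0$ a nonempty list $L(x)$ of non-zero coordinates. Then $J_w(x)$ names the first element of $L(x)$, with its sign. Suppose that
$$
T\subset L(x)\subset T'\quad\text{for all }x\in\mathcal B,\qquad|\xi_j|>\delta\quad\text{for }j\in T .
$$
If the first element of $T'$ lies in $T$, then $J_w$ is constant on $\mathcal B$. Given the data and $\vartheta$, this has probability $|T|/|T'|$.

\medskip
\noindent\emph{Part (i).} Let $l$ be uniform on $\{1,\ldots,h\}$. Put $\vartheta=1-(2l-1)/(4h)$ and $L(x)=\{j:|x_j|\ge\vartheta\|x\|_\infty\}$. Suppose that $\|\xi\|_\infty>8h\delta$, and let
$$
T_l=\{j:|\xi_j|\ge(1-l/(2h))\|\xi\|_\infty\},\qquad0\le l\le h .
$$
Since $2\delta<\|\xi\|_\infty/(4h)$, we have $T_{l-1}\subset L(x)\subset T_l$ on $\mathcal B$. Given the data, $J_w$ is therefore constant on $\mathcal B$ with probability at least
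$$
\frac1h\sum_{l=1}^h\frac{|T_{l-1}|}{|T_l|}\ge\Big(\frac{|T_0|}{|T_h|}\Big)^{1/h}\ge p^{-1/h}.
$$
Lemma \ref{lem:sel} gives (i).

\medskip
\noindent\emph{Part (ii).} A union bound over $i$ would cost a factor $\log p$. We avoid it by making all the points of $\mathcal B$ find the same gap.

Define $u_i(x)$ for any vector $x$ as $u_i$ was defined for $\xi$. These functions are $1$-Lipschitz for the sup-norm. Let $\vartheta$ be uniform on $[0.91,0.96]$. For $x\ne0$, let $i(x)$ be the first $i$ such that $u_{i+1}(x)<\vartheta u_i(x)$, and put
$$
L(x)=\{j:|x_j|\ge0.98\,u_{i(x)}(x)\}.
$$
Suppose that \eqref{eq:gap} fails at an index $i^*$. Then $u_{i^*}>5000\delta$ and $u_{i^*+1}<0.9u_{i^*}$. For $i\le i^*$, put $r_i=u_{i+1}/u_i\le1$. For all $x\in\mathcal B$,
$$
\Big|\frac{u_{i+1}(x)}{u_i(x)}-r_i\Big|\le\frac{2\delta}{u_i-\delta}\le\epsilon_i:=\frac{2}{4999}\,\frac{u_{i^*}}{u_i}<0.001 .
$$
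Call $i\le i^*$ critical if $[r_i-\epsilon_i,r_i+\epsilon_i]$ meets $[0.91,0.96]$. The index $i^*$ is not critical, and a critical index has $r_i\le0.961$. If $i_1>i_2>\cdots$ are the critical indices, it follows that $u_{i^*}/u_{i_l}\le0.961^l$. The total length of their intervals is thus at most
$$
\frac4{4999}\sum_{l\ge1}0.961^l<0.025 .
$$
So, with probability at least $1/2$, $\vartheta$ avoids all these intervals. In that case $i(x)$ takes one value $i\le i^*$ on the whole of $\mathcal B$.

For this $i$ we have $u_{i+1}<0.96u_i$ and $\delta<u_i/5000$. Hence, for all $x\in\mathcal B$,
$$
\{j:|\xi_j|\ge u_i\}\subset L(x)\subset\{j:|\xi_j|>u_{i+1}\}.
$$
The first set has at least $B^i$ elements and the last has fewer than $B^{i+1}$. So, given data for which \eqref{eq:gap} fails, $J_w$ is constant on $\mathcal B$ with probability at least $1/(2B)$. Lemma \ref{lem:sel} gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:main}}

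We work on the event \eqref{eq:gap}, with $B=\lceil1600\chi\rceil$, and we assume $\mathbf A(\kappa,\chi)$. The rest of the argument is deterministic.

Let $S$ be the support of $\tb$. Put $\Delta_\lambda=\hth_\lambda-\tb$ and $N^*=2B^2\Nb$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\M\Delta_\lambda=-\xi-\lambda z_\lambda,\qquad\|z_\lambda\|_\infty\le1,\qquad(z_\lambda)_j(\hth_\lambda)_j=|(\hth_\lambda)_j| .
\end{equation}
Condition (A1) applies to every vector with at most $N^*$ non-zero coordinates. By the Cauchy--Schwarz inequality for $\M$,
\begin{equation}\label{eq:upper}
\|(\M v)_T\|_2\le\sqrt{\chi\kappa}\,\|v\|_{\M}\qquad\text{for all }v\in\R^p\text{ and }|T|\le N^* .
\end{equation}

The first lemma is a variant of the standard bounds of \cite{BRT,ZH}.

\begin{lem}\label{lem:std}
Let $1\le y\le2\Nb$ and $S'\supset S$ with $|S'|\le y$. Suppose that $\|\xi_{S'}\|_2\le\lambda\sqrt y$ and that $|\xi_j|\le3\lambda/4$ for $j\notin S'$. Then
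$$
\|\Delta_\lambda\|_{\M}\le2\lambda\sqrt{y/\kappa},\qquad\|\Delta_\lambda\|_1\le18\lambda y/\kappa,\qquad N(\lambda)\le65\chi y .
$$
\end{lem}

\begin{proof}
Write $\Delta=\Delta_\lambda$. Outside $S'$ we have $\Delta_j(z_\lambda)_j=|\Delta_j|$. Multiplying \eqref{eq:kkt} by $\Delta$ gives
$$
\|\Delta\|_{\M}^2+\frac\lambda4\sum_{j\notin S'}|\Delta_j|\le2\lambda\sqrt y\,\|\Delta\|_2 .
$$
Hence $\|\Delta\|_1\le9\sqrt y\|\Delta\|_2$. Since $81\chi y\le N^*$, (A1) applies to $\Delta$, and the first two bounds follow.

Let $T$ be a set of at most $N^*$ selected coordinates outside $S'$. On $T$ we have $|(\M\Delta)_j|\ge\lambda/4$. By \eqref{eq:upper}, $|T|\lambda^2/16\le4\chi\lambda^2y$, that is, $|T|\le64\chi y$. As $64\chi y+1\le N^*$, this bound holds for the set of all selected coordinates outside $S'$.
\end{proof}

The second lemma uses the absence of gaps. It shows that doubling the penalty removes most of an oversized model, even when the penalty is far below $\|\xi\|_\infty$. Put $t=10^4(D+\tau)$ and $n_\lambda=N(\lambda)+s$.

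\begin{lem}\label{lem:contr}
If $\lambda\ge t$ and $N(\lambda)\le\Nb$, then
$$
\|\Delta_\lambda\|_{\M}\le3\lambda\sqrt{n_\lambda/\kappa},\qquad\|\Delta_\lambda\|_1\le3\lambda n_\lambda/\kappa,\qquad N(2\lambda)\le65\chi\,(s+n_\lambda/B).
$$
\end{lem}

\begin{proof}
Let $v_i=\max(u_i,t)$. By \eqref{eq:gap}, $v_i\le v_{i+1}/0.9$ for all $i$. For any integer $a\ge0$, the sum of the $B^a-1$ largest values of $\xi_j^2$ is therefore at most
$$
\sum_{h=0}^{a-1}(B^{h+1}-B^h)\,0.9^{-2(a-h)}v_a^2\le1.25\,(B^a-1)\,v_a^2 .
$$
All the other coordinates are bounded by $v_a$. So, for every set $T$,
\begin{equation}\label{eq:top}
\|\xi_T\|_2\le1.12\,v_a\sqrt{\max(|T|,B^a-1)} .
\end{equation}
Let $T$ be the support of $\Delta_\lambda$. By (A3), $|T|\le n_\lambda\le2\Nb$. From \eqref{eq:kkt} and (A1),
\begin{equation}\label{eq:basic}
\sqrt\kappa\,\|\Delta_\lambda\|_{\M}\le\|\xi_T\|_2+\lambda\sqrt{n_\lambda}.
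\end{equation}

Let $i\ge0$ be the smallest integer with $B^i\ge n_\lambda$, so that $B^{i+1}\le N^*$. By \eqref{eq:top} with $a=i$, the right side of \eqref{eq:basic} is at most $B^{i/2}(1.12v_i+\lambda)$. If $B^{i+1}\le p$, then on the $B^{i+1}$ largest coordinates of $\xi$ we have $|(\M\Delta_\lambda)_j|\ge u_{i+1}-\lambda$. So \eqref{eq:upper} gives
$$
u_{i+1}-\lambda\le\sqrt{\chi/B}\,(1.12v_i+\lambda)\le(1.12v_i+\lambda)/40 .
$$
This also holds if $B^{i+1}>p$, since $u_{i+1}$ is then zero. As $t\le\lambda$, we may replace $u_{i+1}$ by $v_{i+1}$. With $v_i\le v_{i+1}/0.9$, we obtain $v_{i+1}\le1.06\lambda$.

Now take $a=\max(i-2,0)$. Then
$$
v_a\le1.06\lambda/0.9^3\le1.5\lambda,\qquad B^a-1\le n_\lambda/B .
$$
With this $a$, \eqref{eq:top} gives $\|\xi_T\|_2\le2\lambda\sqrt{n_\lambda}$, and \eqref{eq:basic} gives the first bound. The second follows from $\|\Delta_\lambda\|_1\le\sqrt{n_\lambda/\kappa}\,\|\Delta_\lambda\|_{\M}$.

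Finally let $S'=S\cup\{j:|\xi_j|>u_a\}$ and $y=s+n_\lambda/B\le2\Nb$. We have $|S'|\le y$, and $|\xi_j|\le1.5\lambda$ outside $S'$. By \eqref{eq:top}, $\|\xi_{S'}\|_2\le2\lambda\sqrt y$. Lemma \ref{lem:std} at the level $2\lambda$ gives the third bound.
\end{proof}

We now prove the theorem in four steps. We shall use that
\begin{equation}\label{eq:plug}
|D(\hth_\lambda)-D|\le H\|\Delta_\lambda\|_1 .
\end{equation}

\noindent\emph{Step 1: admissible levels are at least $t$.} Otherwise the grid point $\lambda\in[t,2t)$ is admissible. By Lemma \ref{lem:contr} and (A2), $H\|\Delta_\lambda\|_1\le6H\Nb\lambda/\kappa\le\lambda/C_0$. Since $C_0(D+\tau)=4t>2\lambda$, \eqref{eq:plug} gives $C_0(D(\hth_\lambda)+\tau)>\lambda$. This contradicts admissibility.

\medskip
\noindent\emph{Step 2: a level of oracle size is admissible.} Let $\lambda_+$ be the smallest grid point that is at least $4C_0(\lambda_*+\tau)$. Thus $\lambda_+<8C_0(\lambda_*+\tau)$. Let $\lambda\ge\lambda_+$. Since $\|\xi\|_\infty\le\lambda_*$, Lemma \ref{lem:std} applies with $S'=S$ and $y=s$. With (A2) and (A3), it gives
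$$
N(\lambda)\le65\chi s\le\Nb,\qquad H\|\Delta_\lambda\|_1\le18H\lambda s/\kappa\le\lambda/(2C_0).
$$
As $D\le2\lambda_*$, \eqref{eq:plug} yields $C_0(D(\hth_\lambda)+\tau)\le\lambda$. So $\lambda_+$ is admissible.

\medskip
\noindent\emph{Step 3: the case $\hl\le\lambda_+$.} By Step 1, Lemma \ref{lem:contr} applies at $\hl$. Since $N(\hl)\le8N(2\hl)$,
$$
n_{\hl}\le s+520\chi\,(s+n_{\hl}/B)\le521\chi s+0.325\,n_{\hl}.
$$
Hence $n_{\hl}\le772\chi s$, and $\|\Delta_{\hl}\|_{\M}\le3\lambda_+\sqrt{772\chi s/\kappa}$.

\medskip
\noindent\emph{Step 4: the case $\hl>\lambda_+$.} Write $\hl=2^h\lambda_+$ and $\lambda_l=2^l\lambda_+$. For $0\le l<h$, the level $\lambda_l$ is admissible and smaller than $\hl$, so $N(\lambda_l)>8N(\lambda_{l+1})$. It follows that $N(\lambda_l)\le8^{-l}\,65\chi s$ for $0\le l\le h$. In particular $n_{\hl}\le66\chi s$.

For $l<h$, the vector $v=\hth_{\lambda_{l+1}}-\hth_{\lambda_l}$ has at most $2N(\lambda_l)$ non-zero coordinates. By \eqref{eq:kkt}, $\|\M v\|_\infty\le3\lambda_l$. So (A1) gives
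$$
\|v\|_{\M}\le3\lambda_l\sqrt{2N(\lambda_l)/\kappa}\le3\cdot2^{-l/2}\lambda_+\sqrt{130\chi s/\kappa}.
$$
We sum over $l$ and add the bound $\|\Delta_{\lambda_+}\|_{\M}\le2\lambda_+\sqrt{s/\kappa}$ from Lemma \ref{lem:std}. This gives $\|\Delta_{\hl}\|_{\M}\le C\lambda_+\sqrt{\chi s/\kappa}$.

\medskip
In both cases, $\Delta_{\hl}$ has at most $\min(772\chi s,2\Nb)$ non-zero coordinates. The $\ell_2$ and $\ell_1$ bounds follow from (A1) and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\beta=a/(2K+5)$ and $r=\beta^{K+1}$. Let $U$ be an integer random variable with $\P(U=u)=P_u$ proportional to $r^{|u|}$. Let $V_1,\ldots,V_K$ be iid and independent of $U$, equal to $1$ and to $-1$ with probability $\beta$ each, and to $0$ otherwise. Put $Y=(U+V_k)_{k\le K}$. We first show that the maximal correlation of $U$ and $Y$ is at most $\sqrt a$.

Let $U'$ be a copy of $U$, conditionally independent of $U$ given $Y$. The matrix
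$$
\Gamma(u,u')=\P(U=u,U'=u')/\sqrt{P_uP_{u'}}
$$
is symmetric and vanishes when $|u-u'|>2$. We bound its entries for $u,u'\ne0$.
\begin{itemize}
\item If $|u'|>|u|$, then $\Gamma(u,u')\le\sqrt{P_{u'}/P_u}\le\sqrt r\le\beta$.
\item The event $U=1$, $U'=-1$ forces $V_1=-1$, so $\Gamma(1,-1)\le\beta$.
\item Given $U=u$, we have $Y=(u,\ldots,u)$ with probability at least $1-2K\beta$. Compare $u$ with its neighbor closer to $0$: the posterior probability of $u$ given this $Y$ is at most $r\beta^{-K}=\beta$. So $\Gamma(u,u)\le(2K+1)\beta$.
\end{itemize}
The row sums of the restricted matrix are thus at most $(2K+5)\beta=a$. Hence $\E(\E[g(U)|Y])^2\le a\,\E g(U)^2$ whenever $g(0)=0$. Subtracting $(\E g(U))^2$ gives $\var\E[g(U)|Y]\le a\var g(U)$. This inequality is unchanged when a constant is added to $g$, which proves the claim.

Let $s'=\lfloor s/2\rfloor$, and take independent copies $(U_j,V_{1,j},\ldots,V_{K,j})$ for $j\le s'$. For $i\in I_k$, define
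$$
Z_{i,j}=U_j+V_{k,j}\quad(j\le s'),\qquad Z_{i,j}=s\quad(s'<j\le2s'),\qquad Z_{i,j}=0\quad(j>2s').
$$
Call $\P^0$ the resulting law, and put $\mathbf U=(U_j)_{j\le s'}$. The maximal correlation of a family of independent pairs is the largest of their maximal correlations (the Cs\'aki--Fischer theorem, see \cite{Brad}). So that of $\mathbf U$ and the whole sample is at most $\sqrt a$. A past and a future separated by lag $m$ involve different blocks, and are independent given $\mathbf U$. Therefore $\rho(m)\le a$, and $\P^0\in\mathcal P(a,s)$.

Let $h=\lfloor\log(s'/2)/\log(1/r)\rfloor$, which is at least $2$ for large $s$. Since $\P(|U|\ge h)\ge r^h\ge2/s'$, we have $\max_j|U_j|\ge h$ with probability at least $1-\exp(-2)>3/4$. On this event $\|\xi\|_\infty\ge h-1$. The assumption on $\tilde\lambda$ then gives $\P^0(\tilde\lambda\ge h-1)\ge1/2$.

The same inequality must hold conditionally on $\mathbf U=\mathbf u$, for some $\mathbf u$. Under this conditional law the blocks are independent, and the mean has at most $2s'$ non-zero coordinates. The noise is symmetric and bounded by $1$. So this law belongs to $\mathcal P(a,s)$ and has $\lambda_*\le1$. Finally, $\hth_{\tilde\lambda}$ is the soft-thresholded empirical mean. It errs by $\min(\tilde\lambda,s)$ on each of the $s'$ coordinates equal to $s$. Its loss is thus at least $s'(h-1)^2$ with probability at least $1/2$. \qed

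\subsection{Proofs for Section \ref{sec:models}}

\begin{proof}[Proof of Proposition \ref{prop:bal}]
Since $W$ is centered,
$$
\E(\tau-W)_+\ge\max(\tau,\|W\|_{L^1}/2)\ge(\tau+\|W\|_{L^1})/3 .
$$
By the Cauchy--Schwarz inequality, the left side is at most $(A+1)(\tau+\|W\|_{L^1})\,\P(W\le\tau)^{1/2}$. This proves the first claim. The second follows from H\"older's inequality $\|W\|_{L^2}^3\le\|W\|_{L^1}\|W\|_{L^4}^2$. For Gaussian polynomials, hypercontractivity gives $A_0=3^{q/2}$, see \cite[Chapter 5]{Janson}.
\end{proof}

For the next two proofs, fix a selector $(F_e)$ and put
$$
g_e(x)=\big(1-\mathrm{dist}_\infty(x,F_e)/\tau\big)_+ .
$$
At most one $g_e$ is non-zero at any point. Since $g_e(x)>0$ implies $e'x>\tau$, we have $\E g_e(\xi^{(k)})\le1-c$. If $e\ne\tilde e$ and $g_e(x),g_{\tilde e}(y)>0$, the separation of $F_e$ and $F_{\tilde e}$ gives $g_e(x)+g_{\tilde e}(y)\le\|x-y\|_\infty/\tau$. Hence any combination $\sum_ea_eg_e$ with $|a_e|\le1$ is bounded by $1$ and is $\tau^{-1}$-Lipschitz.

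Let $(\sigma_e)$ be independent random signs. Put $\zeta_l=\xi^{(2l-1)}$ for $l\le K'=K/2$. These vectors depend on blocks separated by lag at least $m$.

\begin{proof}[Proof of Proposition \ref{prop:weak}]
Let $\omega$ bound the covariance between a function of $\zeta_l$ and a function of $(\zeta_{l+1},\ldots,\zeta_{K'})$, when both are bounded by $1$ and $\tau^{-1}$-Lipschitz in each argument. We can take $\omega=4\alpha(m)$. Under $\eta$-dependence, the two functions are $L/(m\tau)$-Lipschitz in each of at most $K'm$ observations in total. We can then take $\omega=K'L\eta(m)/\tau$.

Put $h_e=\prod_{l=2}^{K'}g_e(\zeta_l)$; we may assume $K'\ge2$. The probability of agreement is at most
$$
\sum_e\E[g_e(\zeta_1)h_e]=\sum_e\E g_e(\zeta_1)\,\E h_e+\E_\sigma\cov\Big(\sum_e\sigma_eg_e(\zeta_1),\sum_e\sigma_eh_e\Big)\le\max_e\E h_e+\omega .
$$
Removing the factors of $h_e$ one at a time gives $\E h_e\le(1-c)^{K'-1}+(K'-2)\omega$. Hence $\pi\le(1-c)^{K'-1}+K'\omega$.
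\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:long}]
Choose $a$ with $K/4<2^a\le K/2$. If $X$ and $Y$ have correlation at most $\rho$, then $\var(X+Y)\le(1+\rho)(\var X+\var Y)$. By induction on $a$, every function $g$ bounded by $1$ satisfies
$$
\var\Big(2^{-a}\sum_{l\le2^a}g(\zeta_l)\Big)\le\Big(\frac{1+\rho}2\Big)^a\le(4/K)^\gamma .
$$
Put $\bar g_e=2^{-a}\sum_{l\le2^a}g_e(\zeta_l)$. Taking $g=\sum_e\sigma_eg_e$ and averaging over the signs gives $\sum_e\var\bar g_e\le(4/K)^\gamma$. Agreement implies $\bar g_e=1$ for some $e$, whereas $\E\bar g_e\le1-c$. Chebyshev's inequality and a union bound finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
The weights $|2\sin(\omega/2)|^{-2d_l}$ satisfy the Muckenhoupt condition $A_2$, uniformly over $|d_l|\le d$. By \cite{HMW}, the Riesz projection is bounded on the corresponding weighted $L^2$ spaces, with norm at most some $C_d$.

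Let $X$ and $Y$ be finite linear combinations of the coordinates of $(G_i)_{i\le t}$ and of $(G_i)_{i>t}$ respectively. Comparing $\Phi$ with $\Phi_0$ gives $\|X\|_{L^2}\le bC_d\|X+Y\|_{L^2}$. Minimizing over the multiples of $Y$, we get $\mathrm{corr}(X,Y)^2\le1-(bC_d)^{-2}$. For Gaussian families, the maximal correlation equals the supremum of the linear correlations \cite{KR}. It remains to note that $(Z_i)_{i\le t}$ is a function of $(G_i)_{i\le t}$, and $(Z_i)_{i\ge t+m}$ is a function of $(G_i)_{i>t}$.
\end{proof}

\end{document}
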